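# Cubic Memory or Many Batches: One-pass Regression with Vector-valued Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In pooled regression with $m$ responses and $d$ coefficients, Jain and Tewari showed that alternating minimization essentially matches the estimator that knows the noise covariance. Their procedure makes one pass with quadratic memory, but it uses $O(\log\kappa)$ fresh batches when the noise eigenvalues lie in $[1/\kappa,1]$. We determine how much of this cost is avoidable for standard Gaussian regressors and large $d=m$. If $m^{C}\le\kappa\le m^{\log m}$ and the memory is between $m^{2+\gamma}$ and $m^{3-\gamma}$ bits, the best one-pass algorithm needs $\Theta_\gamma(m\log\kappa/\log m)$ samples in the worst case. If $\kappa$ is between a sufficiently large power of $m$ and $e^m$, succeeding with $O(m)$ samples takes $\Theta(m^3\log\kappa)$ bits, which is the size of the raw data. With a known covariance, $O(m^2\log\kappa)$ bits suffice. The lower bounds place no restriction on running time.

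## 1 Introduction

Correlation between the errors of several responses can make regression far more accurate. In the pooled model $\mathbf y_i=X_i\mathbf w_*+\boldsymbol\eta_i$, with standard Gaussian $X_i\in\mathbb R^{m\times d}$ and noise covariance $\Sigma_*$, the maximum likelihood estimator (MLE) that knows $\Sigma_*$ has squared error of order $d/(n\operatorname{tr}\Sigma_*^{-1})$. Jain and Tewari [1] proved that alternating minimization (AltMin) attains this error, up to a logarithmic factor, without knowing $\Sigma_*$.

Their algorithm takes fresh samples in every iteration. It therefore runs on a stream and stores only $O(m^2+d^2)$ numbers. However, its guarantee needs about $\log\kappa$ batches, where $\kappa$ bounds the condition number of $\Sigma_*$. The MLE with known covariance needs one batch. The overhead is thus largest for ill-conditioned noise, which is also where correlation helps most.

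The main result of this paper is that the overhead belongs to the problem, and persists until memory is nearly *cubic*. For $d=m$ and $m^C\le\kappa\le m^{\log m}$, every one-pass algorithm with at most $m^3/\log^2m$ bits needs $\Omega(\log\kappa/\log m)$ batches of size $m$. With fewer, its squared error on some instance exceeds that of the MLE by a factor $\Omega(\sqrt\kappa)$ (Section 2). A variant of AltMin with $m^{2+\gamma}$ bits attains this number of batches, up to a factor depending on $\gamma$ (Section 3). So in this range the batch count of [1] can be reduced by a factor of order $\log m$, and no further.

**Illustrative Example.** Suppose that half of the responses carry a shock $\mathbf g$, and that the noise in the other half is
$$V\mathbf g+\nu_1U_1\boldsymbol\gamma_1+\nu_2U_2\boldsymbol\gamma_2+\cdots,\qquad 1\gg\nu_1\gg\nu_2\gg\cdots,$$
where the $U_t$ have low rank. Pick a direction $\mathbf u$ orthogonal to all the $U_t$, and subtract a suitable combination of the first half. All the noise cancels, as in the two-response example of [1].

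The difficulty is finding $\mathbf u$. A small batch says little about $U_t$ until $V$ and $\mathbf w_*$ are known to accuracy about $\nu_t$. Refining them much further requires cancelling $U_t$. Hence the layers come off only a few at a time. One escape is to store $\mathbf u^TX_i$ for more directions than the rank of a layer, and to choose the right combination later. For layers of rank comparable to $m$, this takes cubic memory. Our lower bound rules out any much cheaper escape.

**Related Works.** Chen and Banerjee extended [1] to structured coefficients [2] and analyzed AltMin without resampling [3]. The latter algorithm revisits its data, so our lower bound does not apply to it.

Memory–sample lower bounds of the kind studied here go back to Raz [4]. Garg, Raz and Tal [5] obtained cubic bounds for learning from random quadratic equations over $\mathbb F_2$. The closest results for real regression concern a single response. Sharan, Sidford and Valiant [6] showed that $d^2/4$ bits force $\Omega(d\log\log(1/\epsilon))$ samples for small error $\epsilon$. This was recently improved to $\Omega(d\log(1/\epsilon))$ for $O(d^2)$ bits [7]; see also [8]. Those obstructions vanish once the normal equations fit in memory. Ours applies well beyond that point, and we know of no earlier superquadratic bound for this model.

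Several of our tools have precedents. Stopping a computation when it becomes too informative, and taking moments over about $d/2$ copies of the parameter, follow [5, 6, 7]. A chain of hidden objects is used against bounded memory in [9]. Averaging Fourier energy over random subspaces is a standard device in projection theorems [10]. Our inner alternating loop is analyzed through restricted isometry, as in [11].

**Notations.** A standard Gaussian vector, matrix or linear map has independent $\mathcal N(0,1)$ entries. We write $\|\cdot\|$ for the Euclidean, spectral or $L^2$ norm, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, and $L=\log\kappa$. The letters $c,C$ denote positive universal constants that may change between statements. Throughout, $m$ exceeds a universal constant and $\sqrt m\le d\le m^2$.

## 2 The Pooled Model with Bounded Memory

We observe independent samples
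$$\mathbf y_i=X_i\mathbf w_*+\boldsymbol\eta_i,$$
where $X_i\in\mathbb R^{m\times d}$ is standard Gaussian and $\boldsymbol\eta_i\sim\mathcal N(0,\Sigma_*)$ is independent of $X_i$. The prediction error used in [1] equals $m\|\widehat{\mathbf w}-\mathbf w_*\|^2$ in this setting. The parameters range over
$$\mathcal C(\kappa)=\{(\mathbf w_*,\Sigma_*):\ \|\mathbf w_*\|\le1,\ \ \kappa^{-1}I\preceq\Sigma_*\preceq I\}.$$

**Definition 1.** *An $M$-bit algorithm reads the samples once, in order, and keeps a state in $\{0,1\}^M$. Each new state is an arbitrary measurable function of the old state, the exact current sample, its index, and a random seed. The output is a function of the last state and the seed.*

**Theorem 2** (Lower Bound for Pooled Model)**.** *Let $M\ge dL$, and let $T$ be a positive integer with*
$$T\le c\,\min\left\{\frac{L}{\log m},\ \sqrt L,\ \Big(\frac{m^2dL}{M}\Big)^{1/4}\right\}.\tag{1}$$
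*For every $M$-bit algorithm that reads at most $T\lfloor m/4\rfloor$ samples, there is $(\mathbf w_*,\Sigma_*)\in\mathcal C(\kappa)$ for which, with probability at least $1-1/m$,*
$$\|\widehat{\mathbf w}-\mathbf w_*\|^2\ \ge\ \kappa^{-1/2}\ \ge\ \frac{\sqrt\kappa}{9}\cdot\frac1{\operatorname{tr}\Sigma_*^{-1}}.$$

**Remarks**: The proof uses the memory bound only once every $\lfloor m/4\rfloor$ samples. It therefore also applies to $T$ machines with unlimited memory, each holding one such block and passing $M$ bits to the next. Smaller values of $M$ are covered by monotonicity.

### 2.1 The Hard Instance

Set $k=\lfloor m/2\rfloor$, $q=m-k$, $n=\lfloor m/4\rfloor$, and
$$R=\Big\lfloor\frac k{2T}\Big\rfloor,\qquad\rho=\kappa^{-1/(20T)},\qquad K=\rho^{-1/(4T)},\qquad b=\frac{q\log K}{16T}.$$
By (1) and $M\ge dL$, we have $T\le c\sqrt m$. Also $R\ge m/(5T)$ and $\log K=L/(80T^2)$, so $bRd\ge m^2dL/(12800\,T^4)$. For small enough $c$, condition (1) therefore gives
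$$\rho\le m^{-100},\qquad K\ge8,\qquad R,b\ge\sqrt m,\qquad M\le bRd/400.\tag{2}$$
Each level $t\le T$ has five scales:
$$(\sigma_t,\tau_t,\omega_t,\nu_t,\ell_t)=(\rho^{5t-4},\rho^{5t-3},\rho^{5t-2},\rho^{5t-1},\rho^{5t}).$$

Draw independent standard Gaussian parameters $\mathbf w_t\in\mathbb R^d$, $V_t\in\mathbb R^{k\times q}$ and $U_t\in\mathbb R^{k\times R}$. Put
$$\mathbf w_*=\sum_t\omega_t\mathbf w_t,\qquad V=\sum_t\sigma_tV_t,\qquad\epsilon=3/\sqrt\kappa.$$
Given these, let $\Sigma_*$ be the covariance of
$$\boldsymbol\eta=\Big(\tfrac12\mathbf g,\ \ V\mathbf g+\sum_t\nu_tU_t\boldsymbol\gamma_t+\epsilon\boldsymbol\xi\Big)\in\mathbb R^q\times\mathbb R^k,$$
where $\mathbf g,\boldsymbol\gamma_t,\boldsymbol\xi$ are independent standard Gaussians.

**Claim 3.** *With probability at least $1-3T/m^2$, the instance lies in $\mathcal C(\kappa)$ and $\lambda_{\min}(\Sigma_*)\le9/\kappa$.*

Divide the stream into $T$ blocks of $n$ samples. The first $q$ and last $k$ responses in block $i$ form the matrices
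$$Y_i'=\mathcal X_i'\mathbf w_*+\tfrac12G_i,\qquad Y_i=\mathcal X_i\mathbf w_*+\nu_iU_i\Gamma_{ii}+Z_i,\tag{3}$$
where
$$Z_i=VG_i+\sum_{t\ne i}\nu_tU_t\Gamma_{it}+\epsilon\,\Xi_i.$$
The linear maps $\mathcal X_i':\mathbb R^d\to\mathbb R^{q\times n}$ and $\mathcal X_i:\mathbb R^d\to\mathbb R^{k\times n}$ collect the regressors. These maps and the matrices $G_i,\Gamma_{it},\Xi_i$ are independent standard Gaussians.

### 2.2 Informative States

Fix the seed, and let $S_i$ be the state after block $i$. For $z\in\mathbb R^{k\times n}$, let $f_i(s\mid z)$ be the probability, over $(\mathcal X_i',\mathcal X_i,\Gamma_{ii})$, that the next state is $s$ when $Z_i$ is replaced by $z$. This function also depends on $(S_{i-1},G_i,\mathbf w_*,U_i)$, which we suppress.

For each $i$, partition $\mathbb R^n$ by a grid of cubes of side $\ell_i$, with an independent uniform offset. Let $f_i^a(s\mid z)$ be the average of $f_i(s\mid\cdot)$ as row $a$ of $z$ ranges over its cube, with the other rows fixed. It is a probability distribution in $s$. Define
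$$B_i^a(s)=\{z:\ f_i(s\mid z)>e^bf_i^a(s\mid z)\},\qquad B_i(s)=\bigcup_{a\le k}B_i^a(s).$$
Block $i$ *raises an alarm* if $Z_i\in B_i(S_i)$. Informally, the state has then recorded more than $b$ nats about the fine digits of some row.

Let $\mathbb P$ denote probability over the instance, the grids and the data. Let $\mathbb P_t$ denote the experiment in which $Z_i$ is replaced by $Z_i+\tau_tE_i$ for all $i\le t$, with independent standard Gaussian $E_i$. The replacement is made both in the data and in the alarm tests.

In the next two lemmas, $\mathcal D$ is either the event that block $t$ raises an alarm or, when $t=T$, the event $\|\widehat{\mathbf w}-\mathbf w_*\|<\omega_T$. The first lemma says that the algorithm cannot notice the added noise before its first alarm. The second says that the added noise prevents progress.

**Lemma 4.** $\ \mathbb P(\mathcal D\text{ and no alarm before block }t)\le\mathbb P_t(\mathcal D)+m^{-2}$.

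**Lemma 5.** $\ \mathbb P_t(\mathcal D)\le3m^{-2}$.

Appendix B proves the theorem, the claim and both lemmas.

## 3 Alternating Minimization with a Buffer

We now give matching upper bounds. If the residual covariance has many eigenvalues near its smallest one, the least-squares step of [1] already makes rapid progress. Otherwise the least noisy direction lies close to a known low-dimensional subspace, and it suffices to store the regressors projected on that subspace.

---
**Algorithm 1** Buffered AltMin

**Require:** buffer width $r\le m$; batch size $n_0=C(m+d)$

1. Set $\mathbf w=0$. Set $T=\lceil4L/\log r\rceil$ if $r<m$, and $T=1$ if $r=m$.
2. Repeat Steps 3–5 for $T$ rounds.
3. *Covariance estimation.* On a fresh batch, compute $\widehat\Sigma=\frac1{n_0}\sum_i(\mathbf y_i-X_i\mathbf w)(\mathbf y_i-X_i\mathbf w)^T$, with eigenvalues $\mu_1\le\dots\le\mu_m$.
4. *Least squares.* If $r<m$ and $\mu_{r+1}\le\sqrt r\mu_1$, replace $\mathbf w$ by the minimizer of $\sum_i\|\widehat\Sigma^{-1/2}(\mathbf y_i-X_i\mathbf w)\|^2$ on a fresh batch.
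5. *Buffered step.* Otherwise, let $Q$ hold the bottom $r$ orthonormal eigenvectors of $\widehat\Sigma$, and let $P=QQ^T$. On a fresh batch, store $\mathbf r_i=\mathbf y_i-X_i\mathbf w$ and $Q^TX_i$. Starting from $\mathbf x=0$, alternately minimize $\sum_i(\mathbf u^T\mathbf r_i-\mathbf u^TPX_i\mathbf x)^2$ over $\{\mathbf u:\|P\mathbf u\|=1\}$ and over $\mathbf x$, for $\lceil CL\rceil$ iterations. Add $\mathbf x$ to $\mathbf w$.
6. **Output:** the result of one more covariance estimation followed by one unconditional least-squares step.

---

**Theorem 6** (Upper Bound for Pooled Model)**.** *Let $m\le\kappa\le e^m$ and $4096\le r\le m$. Algorithm 1 can be implemented with $O(r(m+d)^2L)$ bits. It reads $O((m+d)L/\log r)$ samples, and only $O(m+d)$ when $r=m$. On every instance in $\mathcal C(\kappa)$, with probability at least $0.9$,*
$$\|\widehat{\mathbf w}-\mathbf w_*\|^2\le1/\operatorname{tr}\Sigma_*^{-1}.\tag{4}$$
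*If $\Sigma_*$ is known, the same guarantee takes $O(m+d)$ samples and $O(d^2L)$ bits.*

Let $N(M,\kappa)$ be the least number of samples with which some $M$-bit algorithm achieves (4) with probability at least $2/3$ throughout $\mathcal C(\kappa)$.

**Corollary 7** (Memory and Samples, $d=m$)**.** *Fix $\gamma\in(0,1/2]$ and a sufficiently large constant $A$. Let $d=m$ be large in terms of $\gamma$ and $A$.*

*(a) If $m^C\le\kappa\le m^{\log m}$ and $m^{2+\gamma}\le M\le m^3/\log^2m$, then*
$$N(M,\kappa)=\Theta_\gamma\Big(\frac{m\log\kappa}{\log m}\Big).$$

*(b) If $m^{CA}\le\kappa\le e^m$, the least $M$ with $N(M,\kappa)\le Am$ is $\Theta_A(m^3\log\kappa)$.*

*(c) If $\log\kappa=\sqrt m$ and $M\le Am^2\log\kappa$, then $N(M,\kappa)=\Omega_A(m^{5/4})$.*

**Remarks**: By (a), increasing the memory from $m^{2.01}$ to $m^{2.99}$ bits saves only a constant factor in samples. By (c), a guarantee free of the condition number costs polynomially more samples when only $O(m^2)$ numbers of $O(\log\kappa)$ bits are stored.

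The bounds do not match everywhere. For $\kappa>m^{\log m}$, the lower bound on the number of batches grows at most as $\sqrt L$, while the upper bound for $r=m^\gamma$ grows as $L/\log m$. We leave this gap open, along with tight bounds when $m$ and $d$ have different orders. Proofs for this section are in Appendix C.

## A Technical Lemmas

**Lemma 8** (Standard facts)**.**

*(i) Let $\alpha=\|\Sigma^{-1/2}(\mu-\mu')\|$. The laws $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu',\Sigma)$ are at total variation distance at most $0.4\alpha$, and their likelihood ratio has second moment $e^{\alpha^2}$. Every unit ball in $\mathbb R^j$ has standard Gaussian measure at most $0.7^j$.*

*(ii) [12, Corollary 5.35] For $p\ge j$, the singular values of a standard Gaussian $p\times j$ matrix lie within $\sqrt j+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$.*

*(iii) [13, Lemma 2.2] Project a unit vector of $\mathbb R^p$ on a uniformly random $j$-dimensional subspace. For $\beta<1$, the squared length is at most $\beta j/p$ with probability at most $(e\beta)^{j/2}$.*

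*(iv) [14, Theorem 2.3] Let $W_1,\dots,W_{n_0}$ be independent standard Gaussian $p\times j$ matrices, with $n_0\ge C(p+j)$. With probability at least $1-Ce^{-cn_0}$, every $A$ of rank at most $3$ satisfies $\big|\frac1{n_0}\sum_i\langle W_i,A\rangle^2-\|A\|_F^2\big|\le\frac15\|A\|_F^2$.*

The next two lemmas use the parameters of Section 2.1. Fix a row $a$. Call $B\subseteq\mathbb R^{k\times n}$ *$(\theta,\nu)$-thin* if
$$\Pr_{\mathbf g\sim\mathcal N(0,I_n)}\big(z+\nu\mathbf e_a\mathbf g^T\in B\big)\le\theta\qquad\text{for every }z.$$
The following lemma is the source of the cubic bound. It shows that each nat about one row costs about $Rd$ bits of memory.

**Lemma 9.** *Let $\mathcal X:\mathbb R^d\to\mathbb R^{k\times n}$, $\mathbf w\in\mathbb R^d$, $U\in\mathbb R^{k\times R}$ and $\Gamma\in\mathbb R^{R\times n}$ be independent standard Gaussians. Let $s(\mathcal X)$ take at most $2^M$ values. Let $\nu=\rho\omega>0$, and let $B(s,\mathbf w,U)$ be a measurable family of $(2e^{-b},\nu)$-thin sets. Then, for every fixed $z_0$,*
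$$\Pr\big(z_0-\omega\mathcal X\mathbf w-\nu U\Gamma\in B(s(\mathcal X),\mathbf w,U)\big)\le3m^{-3}.$$

*Proof.* Put $\delta=m^{-3}$ and
$$A_{s,\mathbf w}=\big\{z:\ \Pr\nolimits_{U,\Gamma}\big(z-\nu U\Gamma\in B(s,\mathbf w,U)\big)\ge\delta\big\}.$$

*Step 1: a factor $R$.* Fix $s$ and $\mathbf w$, and write $A$ and $B_U$ for the two sets. Let $x=z_1+\alpha W$, where $z_1$ is fixed, $\alpha\ge\omega$, and $W$ is an independent standard Gaussian matrix. We show that
$$\Pr(x\in A)\le e^{-bR/50}.\tag{5}$$

Write $D=\nu U\Gamma=\sum_{j\le R}D_j$ with $D_j=\nu\mathbf u_j\boldsymbol\gamma_j^T$, and define
$$B_j(\mathbf u_1,\dots,\mathbf u_j)=\Big\{z:\ \Pr\Big(z-\sum_{i>j}D_i\in B_U\ \Big|\ \mathbf u_1,\dots,\mathbf u_j\Big)\ge\delta/2\Big\}.$$
By Fubini's theorem and Markov's inequality, each such set is $(\theta,\nu)$-thin with $\theta=4e^{-b}/\delta\le e^{-b/2}$. Consider the indicators
$$I_j(z)=\mathbf 1\Big\{z-\sum_{i\le j}D_i\in B_j(\mathbf u_1,\dots,\mathbf u_j)\Big\},$$
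$$J_j(z)=\mathbf 1\Big\{z-\sum_{i\le j}D_i+\nu\mathbf e_a\boldsymbol\gamma_j^T\in B_j(\mathbf u_1,\dots,\mathbf u_{j-1},\mathbf u_j-\mathbf e_a)\Big\}.$$
Thus $J_j$ is $I_j$ with $\mathbf u_j$ replaced by $\mathbf u_j-\mathbf e_a$. Let $\mathcal J(z)$ be the event $\sum_jJ_j(z)\ge R/10$. We bound its probability in two ways.

First fix $z\in A$, and reveal the pairs $(\mathbf u_j,\boldsymbol\gamma_j)$ in increasing order. The conditional probability of $z-D\in B_U$ is a martingale with initial value at least $\delta$. The indicator $I_j$ says that its $j$-th value is at least $\delta/2$. Stopping it when it first falls below $\delta/2$ shows that all $I_j$ equal $1$ with probability at least $\delta/2$.

By Lemma 8(i), the conditional mean of $I_j-J_j$ given the earlier pairs is at most $0.4$. The Azuma–Hoeffding inequality then gives
$$\Pr\Big(\sum_j(I_j-J_j)\ge0.9R\Big)\le e^{-R/8}\le\delta/4.$$
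Also $\Pr(\|D\|_F>\omega)\le\rho^2kRn\le\delta/8$. Hence
$$\Pr\big(\mathcal J(z),\ \|D\|_F\le\omega\big)\ge\delta/8\qquad\text{for every }z\in A.\tag{6}$$

Next evaluate the indicators at $z=x+D$. Now $J_j$ tests whether $x+\sum_{i>j}D_i+\nu\mathbf e_a\boldsymbol\gamma_j^T$ lies in a thin set determined by $U$. Condition on $x$ and $U$, and reveal the $\boldsymbol\gamma_j$ in *decreasing* order. Each $J_j$ equals $1$ with conditional probability at most $\theta$. A union bound over subsets of indices gives
$$\Pr(\mathcal J(x+D))\le2^R\theta^{R/10}.$$

Given $(U,\Gamma)$ with $\|D\|_F\le\omega$, the likelihood ratio of $x$ with respect to $x+D$ has second moment at most $e$. By (6) and Cauchy–Schwarz,
$$\frac\delta8\Pr(x\in A)\le\Pr\big(\mathcal J(x),\ \|D\|_F\le\omega\big)\le\big(e\,2^Re^{-bR/20}\big)^{1/2}.$$
Since $b,R\ge\sqrt m$, this proves (5).

*Step 2: a factor $d$.* Fix $s$, and let
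$$\beta_s(\mathcal X)=\Pr\nolimits_{\mathbf w}(z_0-\omega\mathcal X\mathbf w\in A_{s,\mathbf w}).$$
Draw $h=\lceil d/2\rceil$ independent copies $\mathbf w^1,\dots,\mathbf w^h$. Let $\mathcal E$ be the event that, for every $j$, the vector $\mathbf w^j$ is at distance at least $1$ from the span of its predecessors, and $z_0-\omega\mathcal X\mathbf w^j\in A_{s,\mathbf w^j}$.

Given the copies and the earlier images, $\mathcal X\mathbf w^j$ is a fixed matrix plus a standard Gaussian matrix scaled by that distance. So (5) gives $\Pr(\mathcal E)\le e^{-bRh/50}$.

Each distance is below $1$ with conditional probability at most $0.7^{d/2}\le\delta/2$. Thus $\Pr(\mathcal E\mid\mathcal X)\ge(\delta/2)^h$ whenever $\beta_s(\mathcal X)\ge\delta$. It follows that
$$\Pr(\beta_s(\mathcal X)\ge\delta)\le(2e^{-bR/50}/\delta)^h\le e^{-bRd/200}.$$
By (2), the union of these events over the $2^M$ values of $s$ has probability at most $\delta$. For any other $\mathcal X$, the definitions of $\beta_s$ and $A_{s,\mathbf w}$ bound the conditional probability in the lemma by $2\delta$. $\square$

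The next lemma shows that limited, adaptive observations of random projections cannot detect a tiny shift. This holds even when the projections together determine the hidden vector.

**Lemma 10.** *Let $t\le T$, and let $(\mathcal F_i)_{i=0}^t$ be a filtration. Let $G_i\in\mathbb R^{q\times n}$ be standard Gaussian, $\mathcal F_i$-measurable, and independent of $\mathcal F_{i-1}$. Let $\phi_i:\mathbb R^n\to[0,e^b]$ be $\mathcal F_i$-measurable random functions such that $\mathbb E[\phi_i(\mathbf x)\mid\mathcal F_{i-1},G_i]\le1$ simultaneously for all $\mathbf x$. For $\mathbf v\sim\mathcal N(0,I_q)$ independent of $\mathcal F_t$, put*
$$p(\mathbf h)=\mathbb E\prod_{i\le t}\phi_i(G_i^T\mathbf v+\mathbf h_i).$$
*If $\mathbf h=(\mathbf h_1,\dots,\mathbf h_t)$ has a single nonzero coordinate, equal to $\alpha$, then*
$$|p(\mathbf h)-p(0)|\le C\sqrt{m/\rho}\,|\alpha|+Ce^{-m/50}.$$

*Proof.* Let $\mathbf h_i=\alpha\mathbf e$ for a coordinate vector $\mathbf e$, and regard $p$ as a function of $\alpha$. Successive conditioning gives $0\le p\le1$. It also shows that setting $\phi_i=0$ when $\sigma_{\min}(G_i)<1$ changes $p$ by at most the probability of that event. This is at most $2e^{-m/50}$ by Lemma 8(ii). We make this change.

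*Step 1: averaging over slabs.* The *spectrum* of a function is the support of its Fourier transform, taken with kernel $e^{-\mathrm i\langle\zeta,\mathbf v\rangle}$. Let $\Pi_\Omega$ be the orthogonal projection in $L^2(\mathbb R^q)$ onto the frequencies $\|\zeta\|>\Omega$. Put $\varepsilon=K^{-q/8}$.

Suppose that a random function $F$ has $\|F\|\le1$ and spectrum in the slab $\{\zeta:\operatorname{dist}(\zeta,\operatorname{range}G_j)\le\Omega\}$. We claim that
$$\big\|\Pi_{K\Omega}\,\mathbb E[F\mid\mathcal F_{j-1}]\big\|\le\varepsilon.\tag{7}$$
The subspace $\ker G_j^T$ is uniformly random, of dimension $q-n\ge q/2$. By Lemma 8(iii), a fixed $\zeta$ with $\|\zeta\|>K\Omega$ lies in the slab with probability at most $(2e/K^2)^{q/4}\le\varepsilon^2$. Cauchy–Schwarz gives
$$|\mathbb E[\widehat F(\zeta)\mid\mathcal F_{j-1}]|^2\le\varepsilon^2\,\mathbb E[|\widehat F(\zeta)|^2\mid\mathcal F_{j-1}],$$
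and integrating over $\zeta$ proves (7).

Multiplication by a bounded function of $G_j^T\mathbf v$ preserves the property of having spectrum in this slab. Indeed, it commutes with the partial Fourier transform along $\ker G_j^T$.

*Step 2: the later factors are nearly band-limited.* Let $\chi$ be the square root of the standard Gaussian density on $\mathbb R^q$, and define
$$\Phi_j(\mathbf v)=\chi(\mathbf v)\,\mathbb E\Big[\prod_{l>j}\phi_l(G_l^T\mathbf v)\ \Big|\ \mathcal F_j\Big],\qquad\Omega_j=K^{t-j+1}\sqrt q.$$
Then $0\le\Phi_j\le\chi$, so $\|\Phi_j\|\le1$. Let $\varepsilon_j$ be the essential supremum of $\|\Pi_{\Omega_j}\Phi_j\|$.

After normalization, $|\widehat\chi|^2$ is the density of $\mathcal N(0,I/4)$. A Chernoff bound gives $\varepsilon_t^2\le2^{q/2}e^{-qK^2}\le\varepsilon^2$.

We have $\Phi_{j-1}=\mathbb E[\phi_j(G_j^T\cdot)\Phi_j\mid\mathcal F_{j-1}]$. Split $\Phi_j$ at frequency $\Omega_j$. Applying (7) to the product with the low part, and bounding the other product directly, gives $\varepsilon_{j-1}\le e^b(\varepsilon+\varepsilon_j)$. Hence
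$$\varepsilon_j\le(t-j+1)\,e^{b(t-j)}\varepsilon.\tag{8}$$

*Step 3: smoothing the shifted factor.* Fix a real even Schwartz function $\psi$ on $\mathbb R$ with $\widehat\psi=1$ on $[-1,1]$. Put $\Omega=3K\Omega_i$ and
$$\widetilde\phi(\mathbf x)=\phi_i(\mathbf x+\alpha\mathbf e)-\int\Omega\,\psi(\Omega u)\,\phi_i\big(\mathbf x+(\alpha+u)\mathbf e\big)\,du.$$
Then $|\widetilde\phi|\le Ce^b$. As a tempered distribution, $\widetilde\phi$ has spectrum in $\{\upsilon:|\langle\upsilon,\mathbf e\rangle|\ge\Omega\}$. It vanishes unless $\sigma_{\min}(G_i)\ge1$, so $\widetilde\phi(G_i^T\cdot)$ has spectrum in $\{\|\zeta\|\ge\Omega\}$.

Its product with the low part of $\Phi_i$ therefore has spectrum in the slab of width $\Omega_i$, and only at frequencies $\|\zeta\|\ge\Omega-\Omega_i>K\Omega_i$. By (7),
$$\big\|\mathbb E[\widetilde\phi(G_i^T\cdot)\Phi_i\mid\mathcal F_{i-1}]\big\|\le Ce^b(\varepsilon+\varepsilon_i).$$
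Take the inner product with $\chi\prod_{l<i}\phi_l(G_l^T\cdot)$, whose norm is at most $e^{b(i-1)}$, and then take expectations. By (8), for every $\alpha$,
$$\Big|p(\alpha)-\int\Omega\,\psi(\Omega u)\,p(\alpha+u)\,du\Big|\le CTe^{bT}\varepsilon=CTK^{-q/16}\le e^{-m/50}.$$
Since $0\le p\le1$, the integral is $\Omega\|\psi'\|_{L^1}$-Lipschitz in $\alpha$. Finally, $\Omega\le3K^{2T}\sqrt m=3\sqrt{m/\rho}$. $\square$

## B Proofs of Claims from Section 2

*Proof of Theorem 2.* We may assume that exactly $Tn$ samples are read. If $\|\widehat{\mathbf w}-\mathbf w_*\|<\omega_T$, then either the first alarm occurs at some $t<T$, or this inequality holds with no alarm before block $T$. By Lemmas 4 and 5, each of these $T$ events has probability at most $4m^{-2}$. This holds for every seed, and hence on average over seeds.

Now $\omega_T^2\ge\rho^{10T}=\kappa^{-1/2}$. So with probability at least $1-7T/m^2\ge1-1/m$, the conclusion of Claim 3 holds and the squared error is at least $\kappa^{-1/2}$. By averaging, some fixed instance satisfying Claim 3 has this error with probability at least $1-1/m$. For that instance, $\operatorname{tr}\Sigma_*^{-1}\ge\kappa/9$. $\square$

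*Proof of Claim 3.* By Markov's inequality, all of $\|\mathbf w_t\|$, $\|V_t\|_F$ and $\|U_t\|_F$ are at most $m^2$, except with probability $3T/m^2$. By (2), each of $\|\mathbf w_*\|$, $\|V\|$, $\sum_t\nu_t\|U_t\|$ and $\epsilon$ is then at most $1/8$. This gives $\Sigma_*\preceq I$.

If $\|V\|\le1/8$ and $0<\tau\le1/2$, the map $(\mathbf g,\boldsymbol\xi)\mapsto(\mathbf g/2,V\mathbf g+\tau\boldsymbol\xi)$ has an inverse of norm at most $2+(1+2\|V\|)/\tau\le3/\tau$. Thus
$$\operatorname{Cov}(\mathbf g/2,\ V\mathbf g+\tau\boldsymbol\xi)\succeq(\tau^2/9)I.\tag{9}$$
Taking $\tau=\epsilon$ gives $\Sigma_*\succeq I/\kappa$.

Since $TR<k$, some unit vector $\mathbf u$ is orthogonal to the columns of all the $U_t$. The vector $(-2V^T\mathbf u,\mathbf u)$ has norm at least $1$, and its inner product with $\boldsymbol\eta$ has variance $\epsilon^2=9/\kappa$. $\square$

*Proof of Lemma 4.* Let $\mathcal E$ be the event on the left of the lemma. Switch on the $tkn\le m^3$ entries of the added noise one at a time. Consider one switch, in row $a$, which adds $\tau_t\xi$ with $\xi\sim\mathcal N(0,1)$.

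Let $\mathbf v^T$ be row $a$ of $V_t$. Condition on all parameters except $\mathbf v$, on the grids, and on all $E_i$, $\Xi_i$ and $\Gamma_{ij}$ with $j\ne i$. For $i\le t$, the matrix used in place of $Z_i$ can be written as $z_i(G_i^T\mathbf v+\mathbf h_i)$, where
$$z_i(\mathbf x)=Z_i^0+\sigma_t\mathbf e_a\mathbf x^T$$
and $Z_i^0$ is a function of $G_i$ alone. Before the switch, $\mathbf h=0$. After it, $\mathbf h$ has the single nonzero coordinate $\rho\xi$. Given also $\mathbf v$ and the $G_i$, the states form a Markov chain with transition probabilities $f_i$, because $(\mathcal X_i',\mathcal X_i,\Gamma_{ii})$ is fresh in each block.

Build a reference chain that does not involve $\mathbf v$. Starting from $S_0^0=S_0$, draw $S_i^0$ from $f_i^a(\cdot\mid Z_i^0)$ for $i<t$, with $S_{i-1}^0$ as the previous state. Let $\mathcal F_i$ be generated by the matrices $G_j$ and the reference states up to time $i$. For $i<t$, define
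$$\phi_i(\mathbf x)=\frac{f_i(S_i^0\mid z_i(\mathbf x))}{f_i^a(S_i^0\mid Z_i^0)}$$
if $z_i(\mathbf x)\notin B_i(S_i^0)$ and row $a$ of $z_i(\mathbf x)$ lies in the same cube as row $a$ of $Z_i^0$. Otherwise put $\phi_i(\mathbf x)=0$. Let $\phi_t(\mathbf x)\in[0,1]$ be the probability of $\mathcal D$ when block $t$ is run from state $S_{t-1}^0$ with $G_t$ and $z_t(\mathbf x)$.

The function $f_i^a$ is constant as row $a$ moves within a cube, so the definition of $B_i^a$ gives $\phi_i\le e^b$. Summing over the reference state gives $\mathbb E[\phi_i(\mathbf x)\mid\mathcal F_{i-1},G_i]\le1$. Thus Lemma 10 applies.

In the sum over reference paths, the denominators cancel the reference probabilities. A transition with zero denominator has zero true probability unless it raises an alarm or changes cube. Hence $p(\mathbf h)$ is exactly the conditional probability that $\mathcal E$ occurs and no block $i<t$ changes cube.

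The grid offsets are independent of $Z_i^0$, $G_i$, $\mathbf v$ and $\mathbf h$. The unconditional probability of a change of cube is therefore at most
$$\sum_{i<t}\frac{\sigma_t}{\ell_i}\,\mathbb E\|G_i^T\mathbf v+\mathbf h_i\|_1\le Cm^2\rho.$$
So one switch changes the probability of $\mathcal E$ by at most $C(\sqrt{m\rho}+e^{-m/50}+m^2\rho)$. By (2), the total over all switches is at most $m^{-2}$. Finally, $\mathbb P_t(\mathcal E)\le\mathbb P_t(\mathcal D)$. $\square$

*Proof of Lemma 5.* Express $\mathcal D$ as a function of the observed data, the parameters, the grids and $\Gamma_{tt}$. By (3), the matrix $G_t$ and the point tested by the alarm are respectively
$$2(Y_t'-\mathcal X_t'\mathbf w_*)\qquad\text{and}\qquad Y_t-\mathcal X_t\mathbf w_*-\nu_tU_t\Gamma_{tt}.\tag{10}$$

Form a new experiment $\mathbb Q_t$ from $\mathbb P_t$ as follows. For every $i\le t$, subtract $\omega_t\mathcal X_i'\mathbf w_t$ from $Y_i'$, and subtract $\omega_t\mathcal X_i\mathbf w_t+\nu_tU_t\Gamma_{it}$ from $Y_i$. Run the algorithm on the modified data. Evaluate $\mathcal D$ by the same function as before, using (10) with the unchanged parameters.

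To compare the experiments, condition on all underlying variables except the $G_i$ and $E_i$. The response vectors are then independent Gaussians. By (9), their covariance is at least $(\tau_t^2/9)I$ when $\|V\|\le1/8$. The modification only shifts their means, and the expected Frobenius norm of the total shift is at most $2m^3\omega_t$. Lemma 8(i) gives
$$|\mathbb P_t(\mathcal D)-\mathbb Q_t(\mathcal D)|\le Cm^3\rho+\Pr(\|V\|>1/8)\le m^{-2},$$
where we used $\mathbb E\|V\|_F^2\le m^2\rho^2$.

Under $\mathbb Q_t$, the data in blocks $1,\dots,t$ do not involve $(\mathbf w_t,U_t,\Gamma_{tt})$. If $\mathcal D$ is the accuracy event, it requires $\mathbf w_T$ to lie in a unit ball whose center is independent of $\mathbf w_T$. So $\mathbb Q_T(\mathcal D)\le0.7^d\le m^{-2}$.

If $\mathcal D$ is the alarm event, condition on all underlying variables except $(\mathcal X_t,\mathbf w_t,U_t,\Gamma_{tt})$. Then $S_{t-1}$ is fixed and $S_t$ is a function of $\mathcal X_t$. The first matrix in (10) is a function of $\mathbf w_t$. The second equals
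$$z_0-\omega_t\mathcal X_t\mathbf w_t-\nu_tU_t\Gamma_{tt}$$
for a fixed $z_0$. Hence $B_t^a(S_t)$ is determined by $(S_t,\mathbf w_t,U_t)$.

It remains to check that these sets are thin. With the other rows fixed, Markov's inequality shows that $B_t^a(s)$ occupies at most a fraction $e^{-b}$ of each cube. Let $\varphi$ be a one-dimensional Gaussian density with standard deviation $\nu_t$. Summing over grid intervals $I$,
$$\sum_I\ell_t\sup_I\varphi\le1+\ell_t\int|\varphi'|\le1+\rho.$$
Taking the product over coordinates, the probability in the definition of thinness is at most $e^{-b}(1+\rho)^n\le2e^{-b}$. Lemma 9 and a union bound over rows give $\mathbb Q_t(\mathcal D)\le3km^{-3}\le2m^{-2}$. $\square$

## C Proofs of Claims from Section 3

*Proof of Theorem 6.* We first work in exact arithmetic. Each concentration bound below follows from Lemma 8(ii) or (iv) and fails with probability at most $Ce^{-cm}$. There are $O(m)$ rounds, each using $O(m)$ such bounds, so they all hold with probability $1-o(1)$.

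Let $\lambda=\lambda_{\min}(\Sigma_*)$. At the start of a round, put $\Delta=\mathbf w_*-\mathbf w$ and $\delta=\|\Delta\|^2$. Fresh residuals have law $\mathcal N(0,\Sigma_*+\delta I)$, so
$$\tfrac12(\Sigma_*+\delta I)\preceq\widehat\Sigma\preceq2(\Sigma_*+\delta I).\tag{11}$$

*Least-squares step.* With $W=\widehat\Sigma^{-1}$, the error vector is $(\sum_iX_i^TWX_i)^{-1}\sum_iX_i^TW\boldsymbol\eta_i$. Applying Lemma 8(ii) along each eigenvector of $W$ gives
$$\sum_iX_i^TWX_i\succeq\tfrac12n_0\operatorname{tr}(W)I.$$
Given the noise, the second sum is a centered spherical Gaussian vector with coordinate variance
$$\sum_i\|W\boldsymbol\eta_i\|^2\le2n_0\operatorname{tr}(W\Sigma_*W)\le4n_0\operatorname{tr}W.$$
Its squared norm is at most $3(m+d)$ times this variance. The new squared error therefore satisfies
$$\delta'\le\frac{48(m+d)}{n_0\operatorname{tr}W}\le\frac1{100\operatorname{tr}W}.\tag{12}$$
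In Step 4, $\operatorname{tr}W\ge\sqrt r/\mu_1$ and $\mu_1\le2(\lambda+\delta)$. Hence $\delta'\le(\lambda+\delta)/\sqrt r$.

*Buffered step.* Write $\boldsymbol\eta_i=\Sigma_*^{1/2}\mathbf z_i$, so that $[\mathbf z_i,X_i]$ is standard Gaussian. Then
$$\mathbf u^T\mathbf r_i-\mathbf u^TPX_i\mathbf x=\big\langle[\mathbf z_i,X_i],\,A+B\big\rangle,$$
where
$$A=[\Sigma_*^{1/2}\mathbf u,\ (I-P)\mathbf u\Delta^T],\qquad B=[0,\ P\mathbf u(\Delta-\mathbf x)^T].$$
These matrices are orthogonal, and their linear combinations have rank at most $3$. Moreover $\|B\|_F=\|\Delta-\mathbf x\|$ and
$$\|A\|_F^2=a(\mathbf u):=\mathbf u^T\Sigma_*\mathbf u+\delta\|(I-P)\mathbf u\|^2.$$
Let $a_*\ge\lambda$ be the minimum of $a$ subject to $\|P\mathbf u\|=1$.

We use Lemma 8(iv) with the weaker constant $1/4$. After a $\mathbf u$-update it gives
$$a(\mathbf u)\le\tfrac53\big(a_*+\|\Delta-\mathbf x\|^2\big).$$
After an $\mathbf x$-update, the normal equations say that $A+B$ and $B$ have zero empirical inner product. By polarization, the empirical inner product of $A$ and $B$ has absolute value at most $\frac14\|A\|_F\|B\|_F$. Thus $\|B\|_F\le\frac13\|A\|_F$, and
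$$\|\Delta-\mathbf x_{\rm new}\|^2\le\tfrac15\big(a_*+\|\Delta-\mathbf x\|^2\big).$$
If $\delta\le5$, then $\lceil CL\rceil$ iterations give $\delta'\le a_*$.

For $r=m$ we have $a_*=\lambda$. For $r<m$, let $\mathbf u$ be a unit bottom eigenvector of $\Sigma_*$. By (11) and $\mu_{r+1}>\sqrt r\mu_1$,
$$\|(I-P)\mathbf u\|^2\le\frac{\mathbf u^T\widehat\Sigma\mathbf u}{\mu_{r+1}}\le\frac4{\sqrt r}\le\frac12.$$
Rescaling $\mathbf u$ gives $a_*\le2\lambda+8\delta/\sqrt r$.

*Iteration.* Since $r\ge4096$, every round satisfies
$$\delta'\le3\lambda+r^{-1/4}\delta,$$
with slack at least $\lambda$. Starting from $\delta\le1$, this keeps $\delta\le5$ and gives $\delta\le5\lambda$ after $T$ rounds. For $r=m$, one round suffices. In the output step, (11) then gives $\widehat\Sigma\preceq12\Sigma_*$, and (12) yields (4) with room to spare.

*Memory and rounding.* The algorithm stores $O(m^2+d^2+n_0(m+rd))=O(r(m+d)^2)$ numbers. The matrices $Q$ and $W$ are functions of the stored $\widehat\Sigma$. With probability $1-o(1)$, all entries of all $[\mathbf z_i,X_i]$ are at most $m$ in absolute value. As $\kappa\ge m$, all stored numbers then have size $\kappa^{O(1)}$.

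Round them to multiples of $\kappa^{-C'}$, which takes $O(L)$ bits each. This perturbs $\mathbf w$, the matrix $\widehat\Sigma\succeq I/(2\kappa)$, and the normal equations, whose matrix is at least $I$, by $\kappa^{-C'+O(1)}$. Rounding the buffer amounts to perturbing each $[\mathbf z_i,X_i]$ by the same order. For large $C'$ and a large enough constant in $n_0$, the slack in the bounds above absorbs these changes.

If $\Sigma_*$ is known, one least-squares step with $W=\Sigma_*^{-1}$ satisfies (12) and stores $O(d^2)$ numbers. $\square$

*Proof of Corollary 7.* In all three parts $\sqrt\kappa>9$, so the conclusion of Theorem 2 contradicts (4).

(a) Since $L\le\log^2m$ and $M\le m^3/\log^2m$, the minimum in (1) is $L/\log m$. Take $T=\lfloor cL/\log m\rfloor\ge1$. For the upper bound, use Theorem 6 with $r=\lceil m^{\gamma/2}\rceil$.

(b) Take $T=\lceil5A\rceil$, so that $T\lfloor m/4\rfloor\ge Am$. The first two restrictions in (1) hold by the assumptions on $\kappa$ and $m$. Success therefore requires $M>(c/T)^4m^3L$. Theorem 6 with $r=m$ gives the upper bound.

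(c) By monotonicity, take $M=\lfloor Am^2L\rfloor$. The minimum in (1) is then $\Omega_A(m^{1/4})$. $\square$
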